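# Identifiability of Latent Geometry under Unknown Links and Node Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding methods for networks and paired data explain an interaction by the distance between two latent positions, together with a popularity effect for each party. The learned dimension, curvature and positions are routinely interpreted. However, existing guarantees either fix how distance is converted into probability or exclude the node effects. Here we remove both restrictions. For Euclidean, spherical and hyperbolic spaces of dimension at least two, we prove that the geometry, positions, node effects, link and distance profile are all identifiable, except for three explicit families of profiles. For these families we determine the exact indeterminacy, which is affine, projective or conformal. In undirected networks, only the gravity (power-law) profile remains unidentifiable. Finally, we consider undirected networks on an arbitrary unknown closed manifold, with known link and unknown profile. The manifold is then identified up to scale, except for the round sphere with the gravity profile.

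## 1. Introduction

Latent space models represent objects as points, with nearby objects more likely to interact (Hoff et al., 2002). Since some objects interact more than others regardless of position, practical models also include node effects (Krivitsky et al., 2009). The same structure appears in word embeddings with bias terms (Pennington et al., 2014) and in contrastive learning.

The fitted geometry is often read as a property of the data. For example, negative curvature is associated with hierarchy (Nickel & Kiela, 2017). Such a reading requires identifiability, and there is reason to doubt it. Node effects can imitate geometry: a circle with heterogeneous degrees approximates the hyperbolic plane (Krioukov et al., 2010). Moreover, the functions that convert distance into probability are usually chosen for convenience.

This raises a basic question: *do the data determine the latent geometry when the node effects and these functions are all unknown?* To our knowledge, it has remained open even in Euclidean space. Methods for known functions recover distances by inverting them. Methods for unknown functions recover the ordering of distances, which node effects destroy.

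Here we answer the question for smooth models of constant curvature in dimension at least two. Identifiability fails only for an explicit list of profiles, which includes three widely used models: logistic matrix factorization, the dot product graph and the gravity model. The result covers two populations that occupy disjoint regions of the latent space. For undirected networks with a known link, we also remove the assumption of constant curvature.

## 2. Related Works

With a known link and profile, Shalizi & Asta (2017) estimate positions up to isometry. Lubold et al. (2023) identify dimension and curvature in the presence of node effects, for the exponential link and the linear profile. Other specified models are studied by Li et al. (2023), Nosa & Sosa (2026) and Papamichalis & Ruane (2026). Ma et al. (2020) allow node effects and a general kernel under the logistic link, but estimate the centered kernel matrix rather than the geometry behind it.

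Unknown monotone profiles are handled by ordinal embedding and unfolding (Shepard, 1966; Kleindessner & von Luxburg, 2014; Arias-Castro et al., 2023). These methods need comparisons of distances, which are unavailable when a distant popular node can outrank a nearby unpopular one.

In contrastive learning, Zimmermann et al. (2021) and Matthes et al. (2023) prove recovery for a shared encoder and dissimilarities of prescribed form. Roeder et al. (2021) prove linear identifiability for inner-product scores.

Our proofs use mixed derivatives to delete terms that depend on only one block of variables. The block form of this device, in which a mixed Hessian transforms by one Jacobian on each side, appears in Morioka & Hyvärinen (2024), and in optimal transport in Kim & McCann (2010). A one-dimensional analogue of our functional equation was analyzed by Zhang & Hyvärinen (2009). The invariances of the exceptional models are classical, being those of inner products and cross-ratios. Our contribution is that there are no others.

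## 3. Model Definition

**Latent Space.** Until Section 6, $M$ is Euclidean space, the unit sphere or hyperbolic space. It has dimension $d\ge2$, curvature $\kappa\in\{0,1,-1\}$ and distance $r$. Other magnitudes of curvature amount to rescaling $r$. A *similarity* is a bijection that multiplies all distances by a constant $\rho$. A pair of points is *regular* if they are distinct and not antipodal.

**Observation Model.** Row nodes carry i.i.d. variables $z=(x,a)\in M\times\mathbb R$, consisting of a position and a node effect. Independently, column nodes carry i.i.d. variables $w=(y,b)$. Given these, edges appear independently with probability

$$P(z,w)=\sigma\big(a+b+\phi(r(x,y))\big).\tag{1}$$

We call $\sigma$ the *link*, $\phi$ the *profile*, and the argument of $\sigma$ the *score*. Effects may depend on positions. In the *undirected* model, one sequence of nodes plays both roles. A tilde marks a second model, whose dimension and curvature may differ.

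**Definition 1 (Equivalence).** Two models are *equivalent* if there are couplings $\gamma_1$ of $(z,\tilde z)$ and $\gamma_2$ of $(w,\tilde w)$ such that $P(z,w)=\tilde P(\tilde z,\tilde w)$ holds $\gamma_1\otimes\gamma_2$-almost surely. For undirected models we require $\gamma_1=\gamma_2$.

This is the same as generating networks with the same law. Indeed, two symmetric kernels generate the same infinite random graph if and only if their latent variables can be coupled so that the kernels agree almost surely (Diaconis & Janson, 2008; Borgs et al., 2010). For two populations, apply this theorem to the kernel on their disjoint union that equals $0$ between rows, $1$ between columns, and $P\in(0,1)$ across.

**Definition 2 (Exceptional profiles).** A profile is *exceptional* if, up to an additive constant, it appears in the following table for some $\beta>0$.

| Type | $\kappa=0$ | $\kappa=1$ | $\kappa=-1$ |
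|---|---|---|---|
| Affine | $-\beta r^2$ | none | none |
| Projective | none | $\beta\log\cos r$ | $-\beta\log\cosh r$ |
| Conformal (gravity) | $-\beta\log r$ | $-\beta\log\sin\frac r2$ | $-\beta\log\sinh\frac r2$ |
| Conformal (reflected) | none | $\beta\log\cos\frac r2$ | $-\beta\log\cosh\frac r2$ |

**Illustrative Example 1: Networks and Recommendation.** The classical distance model has a logistic link and $\phi(r)=-r$. The affine profile gives logistic matrix factorization, since squared norms are absorbed by the effects. The spherical projective profile with $\beta=1$ and an exponential link gives the dot product graph. Power-law decay with node weights underlies the geometric graphs of Bringmann et al. (2019).

**Illustrative Example 2: Contrastive Learning with Two Encoders.** Suppose that latent pairs have density $\exp\{\alpha_1(x)+\alpha_2(y)+\phi(r(x,y))\}$, and that each member is observed through its own smooth embedding. The optimal logit for separating true pairs from shuffled pairs is the log density ratio (Gutmann & Hyvärinen, 2012), which has the form of the score in Eq. 1. Two encoders, two bias terms and a learned profile that attain this optimum therefore define an equivalent model.

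## 4. Identifiability of the Latent Geometry

Our main result is the following Theorem, proven in Supplementary Material B.

**Theorem 1.** *Consider two equivalent models, each satisfying the following:*

- **A1** *(Positions) The laws of $x$ and $y$ have almost everywhere positive densities on connected open sets $U,V\subset M$, and no mass elsewhere.*
- **A2** *(Functions) The profile is $C^\infty$ with $\phi'<0$ on the open interval $I$ of distances of regular pairs in $U\times V$. The link is $C^\infty$ with $\sigma'>0$ and values in $(0,1)$, on an open interval containing the scores.*

*Assume also:*

- **A3** *(Effects) Either (i) $\tilde\sigma=\sigma$, with no restriction on the effects, or (ii) in both models, the laws of $z$ and $w$ have almost everywhere positive densities on connected open sets $\Omega_1,\Omega_2\subset M\times\mathbb R$, and no mass elsewhere.*

*Then $\tilde d=d$, and $\tilde\sigma(\lambda s+c)=\sigma(s)$ on the range of scores, for some $\lambda>0$ and $c$. If $\phi$ is not exceptional, there are a similarity $S:M\to\tilde M$ of ratio $\rho$ and constants $c_1,c_2$ such that, almost surely and for all $r\in I$,*

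$$\begin{gathered}\tilde x=Sx,\qquad \tilde y=Sy,\qquad \tilde a=\lambda a+c_1,\qquad \tilde b=\lambda b+c_2,\\ \tilde\phi(\rho r)=\lambda\phi(r)+c-c_1-c_2.\end{gathered}\tag{2}$$

*In particular, $\tilde\kappa=\kappa$.*

The indeterminacies in Eq. 2 are choices of coordinates and units, and no method can remove them. Non-exceptional profiles include the linear profile in every geometry, the cosine on the sphere, the squared distance in curved spaces, and $-\log(1+r^2)$.

The same similarity acts on both populations, even if $U$ and $V$ are disjoint. In Example 2 with a non-exceptional profile, optimal encoders that are diffeomorphisms onto open sets therefore align the two modalities, although the profile was not given.

Assumption A1 makes dimension and curvature meaningful. Without it, a spherical model could be rewritten as a Euclidean model of one more dimension. Some condition like A3 is also needed: if the effects are constant, only the composition of $\sigma$ and $\phi$ matters.

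The proof transports the symmetries of the second model to the first. Raising all row effects while lowering all column effects is the only continuous symmetry that commutes with all the others, and this identifies the link. Any transported isometry must then preserve the mixed Hessian of $\phi(r(x,y))$. If it changes distances, it forces two differential equations on $\phi$, and these lead to the exceptional profiles.

## 5. Indeterminacy of the Exceptional Models

We next show that the exceptions are real, and describe them exactly. By Theorem 1, we may rescale and shift the second score so that $\lambda=1$ and $c=0$. We call a function *additive* if it has the form $f_1(x)+f_2(y)$.

For the projective type, realize $M$ as the sphere or hyperboloid in $\mathbb R^{d+1}$, with $\langle x,y\rangle=x_0y_0+\kappa\sum_{i\ge1}x_iy_i$. This equals $\cos r$ or $\cosh r$. Put $X=x$ and $Y=y$.

For the conformal type, regard $M$ as a subset of $\mathbb S^d$, using stereographic projection for $\kappa=0$ and the hemisphere model for $\kappa=-1$. For gravity profiles put $y^\circ=y$. For reflected profiles, let $y^\circ$ be the antipode of $y$ if $\kappa=1$, and its mirror image in the equator if $\kappa=-1$. Put $X=(1,x)$ and $Y=(1,y^\circ)$ in $\mathbb R^{d+2}$, with the Lorentz form, so that $\langle X,Y\rangle=1-x\cdot y^\circ$.

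In both cases, the standard distance formulas give

$$\phi(r(x,y))=\nu\log\langle X,Y\rangle+\text{a smooth additive function}.\tag{3}$$

Here $\nu$ is the coefficient of the logarithm in the table, halved for the conformal type. Let $L^\dagger$ denote the adjoint of $L$ for the relevant form. The following results are proven in Supplementary Material C.

**Theorem 2.** *Consider two equivalent models satisfying A1–A3, with $\phi$ exceptional. Then $\tilde\phi$ is exceptional of the same type (affine, projective or conformal), and almost surely:*

- *(Affine) $\tilde x=Lx+u$ and $\tilde y=(\beta/\tilde\beta)L^{-\mathsf T}y+v$, for an invertible matrix $L$ and vectors $u,v$.*
- *(Projective) $\tilde\nu=\nu$, and $\tilde x,\tilde y$ are positive multiples of $Lx$ and $(L^\dagger)^{-1}y$, for an invertible matrix $L$.*
- *(Conformal) $\tilde\nu=\nu$, $\tilde x=T(x)$ and $\tilde y^\circ=T(y^\circ)$, for a Möbius transformation $T$ of $\mathbb S^d$.*

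*Conversely, every such transformation that keeps the positions in the latent space gives an equivalent model, with suitable node effects. In particular, for bounded $U$ and $V$, Eq. 2 holds for every equivalent model if and only if $\phi$ is not exceptional.*

In an undirected network, the two populations must be transformed in the same way. This removes most exceptions.

**Corollary 1.** *For undirected models satisfying A1–A3, Eq. 2 holds for every equivalent model if and only if $\phi$ is not a gravity profile.*

For a gravity profile, even the sign of the curvature is lost. If $U$ is not dense in $\mathbb S^d$, a Möbius transformation moves it into a hemisphere. The same network law then has a Euclidean, a spherical and a hyperbolic representation.

## 6. Identifiability on General Manifolds

We finally drop the assumption of constant curvature. A pair is now *regular* if its points are distinct and neither lies in the cut locus of the other. The proof is given in Supplementary Material D.

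**Theorem 3.** *Consider two equivalent undirected models satisfying the following:*

- **B1** *(Manifolds) $M$ and $\tilde M$ are compact connected smooth Riemannian manifolds without boundary, of dimension at least two. The positions have almost everywhere positive densities on them.*
- **B2** *(Functions) A2 holds for both models, and $\tilde\sigma=\sigma$.*

*Then Eq. 2 holds, unless both manifolds are round spheres and both profiles are gravity profiles after rescaling to unit radius.*

Nothing is assumed about the node effects, or about the behavior of the profile at distance zero. The theorem identifies the full metric up to scale, including curvature that varies from point to point.

## 7. Discussion

Identifiability here is a property of the profile. The functional form does not have to be known, provided it is not exceptional. If it is exceptional, knowing it exactly still leaves an indeterminacy. In the gravity model, for instance, a Möbius transformation trades local scale for popularity without changing any edge probability.

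The restriction $d\ge2$ is necessary. On a line, if $\phi(r)=-r$ and all rows lie to the left of all columns, the score is additive and the positions are absorbed by the effects.

Our results concern the population law and give no estimation rates. We expect estimation to become harder near the exceptional profiles. For general manifolds, we have not treated an unknown link or two distinct populations.

## 8. Conclusion

We characterized when latent geometry can be separated from node effects without knowing how distance acts on probability. In constant curvature, the only obstructions are affine, projective and conformal. For undirected networks with a known link, the gravity model on the round sphere is the only obstruction among all closed manifolds.

# Supplementary Materials

## A. Notation and Basic Facts

Let $\mathrm{sn}(r)$ be $r$, $\sin r$ or $\sinh r$ for $\kappa=0,1,-1$. Put $\mathrm{cs}=\mathrm{sn}'$ and $\mathrm{ct}=\mathrm{cs}/\mathrm{sn}$, so that

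$$\mathrm{ct}'=-1/\mathrm{sn}^2=-\kappa-\mathrm{ct}^2.$$

Write $\Phi(x,y)=\phi(r(x,y))$, $p=\phi'$ and $W=a+b+\Phi$. For a regular pair, let $e$ be the unit tangent of the shortest geodesic from $x$ to $y$. We identify the two tangent spaces by parallel transport along this geodesic. Then $\nabla_xr=-e$, $\nabla_yr=e$ and $\partial_x\partial_yr=-(\mathrm{Id}-ee^{\mathsf T})/\mathrm{sn}$. Hence

$$\partial_x\partial_y\Phi=-A\,ee^{\mathsf T}-B\,(\mathrm{Id}-ee^{\mathsf T}),\qquad A=p',\quad B=p/\mathrm{sn}.\tag{4}$$

We use three consequences of $d\ge2$.

- **F1.** If a smooth function $f(r(x,y))$ is additive on an open set of regular pairs, then $f'=0$ there. This follows from the second term of Eq. 4, applied to $f$.
- **F2.** For fixed $x$, the vectors $(\nabla_x\Phi(x,y),1)$ span a space of dimension $d+1$ as $y$ ranges over a dense subset of any open set. Indeed, at fixed $r$, the vectors $\nabla_x\Phi=-p(r)e$ fill an open piece of a sphere, which lies in no affine hyperplane.
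- **F3.** If $x\ne x'$, then $\nabla_yr(x,y)\ne\nabla_yr(x',y)$ for almost every $y$. For antipodal $x,x'$ the gradients are opposite. Otherwise, equality forces $y$ onto the geodesic through $x$ and $x'$.

A *Killing field* is an infinitesimal isometry. We use the following standard facts about $M$. Its Killing fields form a space of dimension $d(d+1)/2$. They take every value at any given point, and those vanishing at the point induce all infinitesimal rotations there. Killing fields and local similarities defined on connected open sets extend uniquely to all of $M$.

## B. Proof of Theorem 1

Case A3(i) reduces to A3(ii). In case (i), the two scores agree almost surely. Add the same independent standard normal variable to $a$ and $\tilde a$, add another to $b$ and $\tilde b$, and replace both links by the logistic function. The new models are equivalent and satisfy (ii), with $\Omega_1=U\times\mathbb R$ and $\Omega_2=V\times\mathbb R$. For them $\lambda=1$ and $c=0$, so Eq. 2 transfers back. We therefore assume (ii).

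Let $R_i$ be the support of $\gamma_i$ in $\Omega_i\times\tilde\Omega_i$. Call a point of $R_1\times R_2$ *regular* if its positions form a regular pair in both models. Almost every point is regular, and by continuity $P=\tilde P$ at every regular point.

**Identifying the Link.** Non-regular pairs have codimension $d\ge2$, so the scores of each model fill an open interval. The images of these two intervals under the links are open intervals whose closure is the support of the law of $P$. The images thus coincide, and $\tau=\tilde\sigma^{-1}\circ\sigma$ is smooth with $\tau'>0$ on the range of $W$.

Fix a regular point. Lemma 1 below gives $\tilde d=d$ and local diffeomorphisms $H_1,H_2$ with

$$\tilde W(H_1z,H_2w)=\tau(W(z,w)).\tag{5}$$

We take their domains to be products of small balls $U',V'$ with intervals.

Call a pair of vector fields $(\Xi_1(z),\Xi_2(w))$ a *symmetry* if $(\Xi_1+\Xi_2)W=0$. By Eq. 5, the maps $H_i$ give a bijection between the symmetries of the two models. Write $\Xi_1=\xi+f_1\partial_a$ and $\Xi_2=\eta+f_2\partial_b$. The condition becomes

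$$\xi\cdot\nabla_x\Phi+\eta\cdot\nabla_y\Phi+f_1+f_2=0.$$

Differentiating in $a$ gives $\partial_a\xi\cdot\nabla_x\Phi+\partial_af_1=0$ for all $y\in V'$. By F2, $\partial_a\xi=0$ and $\partial_af_1=0$. The same argument applies to $b$. Hence the symmetry $(\partial_a,-\partial_b)$ commutes with every symmetry, and so does $(\partial_{\tilde a},-\partial_{\tilde b})$ in the second model.

Now let $(\Xi_1,\Xi_2)$ be the pullback of $(\partial_{\tilde a},-\partial_{\tilde b})$. It commutes with $(K,K)$ for every Killing field $K$ of $M$, so $[K,\xi]=0$ and $Kf_1=0$. The fields vanishing at $x$ show that $\xi(x)$ is annihilated by all infinitesimal rotations. Thus $\xi=0$, and $f_1$ is a nonzero constant. Likewise $\eta=0$, and then $f_2=-f_1$. With $\lambda=1/f_1$, we obtain

$$H_1(x,a)=(F(x),\lambda a+\alpha_1(x)),\qquad H_2(y,b)=(G(y),\lambda b+\alpha_2(y)),$$

where $F,G$ are local diffeomorphisms and $\alpha_1,\alpha_2$ are smooth.

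Differentiating Eq. 5 in $a$ gives $\tau'=\lambda$ near the chosen score. Such scores are dense, so $\tau''=0$ everywhere and $\tau(s)=\lambda s+c$. This proves the first claim. From now on we normalize $\lambda=1$ and $c=0$. Near every regular point we then have

$$\Phi(x,y)=\tilde\Phi(Fx,Gy)+\alpha_1(x)+\alpha_2(y).\tag{6}$$

**Identifying the Positions Locally.** Suppose that $\phi$ is not exceptional. We first find an open interval $I_0\subset I$ such that $\phi$ is exceptional on no subinterval of $I_0$.

The exceptional profiles are those for which $p$ is a multiple of

$$\mathrm{sn}/\mathrm{cs},\qquad(\mathrm{cs}+1)/\mathrm{sn},\qquad\text{or, when }\kappa\ne0,\quad(\mathrm{cs}-1)/\mathrm{sn}.\tag{7}$$

In the variable $t=\int_0^r\mathrm{sn}$, this says that $\mathrm{sn}/p$ is a multiple of $1-\kappa t$, $t$ or $2-\kappa t$. If the exceptional subintervals had dense union, $\mathrm{sn}/p$ would have zero second derivative in $t$ throughout $I$. It would then equal one of these functions on all of $I$, a contradiction. So $I_0$ exists.

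Choose the regular point and $U',V'$ so that all their distances lie in $I_0$. For a Killing field $\tilde K$ of $\tilde M$, put $\xi=F^*\tilde K$ and $\eta=G^*\tilde K$. Applying $\xi+\eta$ to Eq. 6 shows that $(\xi+\eta)\Phi$ is additive. By Lemma 3, $\xi$ and $\eta$ are restrictions of one Killing field $K$ of $M$. The linear map $\tilde K\mapsto K$ is injective, and hence bijective by dimension.

The pullback $F^*\tilde g$ of the metric of $\tilde M$ is therefore invariant under all Killing fields of $M$. Rotations show that it is a multiple of the metric $g$ of $M$ at each point, and the remaining fields show that the multiple is constant. Thus $F$ extends to a similarity $S$, with some ratio $\rho$. Likewise, $G$ extends to a similarity $S'$.

Since $S^*\tilde K=S'^*\tilde K$ for all $\tilde K$, the map $S^{-1}S'$ preserves every Killing field. The fields vanishing at $y$ have no other common zero, except $-y$ on the sphere. So $S^{-1}S'$ is the identity or the antipodal map.

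In the antipodal case, Eq. 6 makes $\tilde\phi(\pi-r)-\phi(r)$ additive. Its derivative is positive, contradicting F1. Hence $S'=S$. Now Eq. 6 and F1 show that $\alpha_1$ and $\alpha_2$ are constant on $U'$ and $V'$.

**Extending to All Nodes.** Take any $(z,\tilde z)\in R_1$, and compare it with the column nodes in $V'$. The function

$$\tilde\phi\big(\rho\,r(S^{-1}\tilde x,y)\big)-\phi(r(x,y))$$

is constant over those $y\in V'$ for which both pairs are regular. Both profiles have negative derivatives, so the unit gradients of the two distances agree. By F3, $\tilde x=Sx$. In the same way, $\tilde y=Sy$ on $R_2$. In particular, the open intervals $\tilde I$ and $\rho I$ have the same closure, and are equal.

We now have $\phi(r)-\tilde\phi(\rho r)=(\tilde a-a)+(\tilde b-b)$ almost surely. The alternating sum of the left side over two rows and two columns thus vanishes almost surely, and by continuity at all regular configurations. By F1, the left side is constant on $I$. Finally, $\tilde a-a$ and $\tilde b-b$ are independent and have a constant sum, so each is constant. ∎

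**Lemma 1.** *Under A1, A2 and A3(ii), $\tilde d=d$. Every point of $R_i$ lies on the graph of a local diffeomorphism whose graph is contained in $R_i$.*

*Proof.* By symmetry, it suffices to consider $(z_0,\tilde z_0)\in R_1$. We first show that

$$(z_n,\tilde z_n)\in R_1,\quad z_n\to z_0\quad\Longrightarrow\quad\tilde z_n\to\tilde z_0.\tag{8}$$

For almost every $(w,\tilde w)$, we have $\tilde P(\tilde z_n,\tilde w)=P(z_n,w)\to P(z_0,w)=\tilde P(\tilde z_0,\tilde w)$. Thus

$$\tilde a_n+\tilde\phi(\tilde r(\tilde x_n,y))\to\tilde a_0+\tilde\phi(\tilde r(\tilde x_0,y))\tag{9}$$

for all $y$ in a dense subset of $\tilde V$. For $y,y'$ in this subset, monotonicity gives the following: if $\tilde x_0$ lies in the half-space $\{x:\tilde r(x,y)<\tilde r(x,y')\}$, then so does $\tilde x_n$ for large $n$.

Suppose that a subsequence stays at distance at least $\varepsilon>0$ from $\tilde x_0$. Half-spaces are convex, so we may move these points toward $\tilde x_0$ along shortest geodesics until they are at distance $\varepsilon$. A limit point $x'\neq\tilde x_0$ then satisfies

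$$\tilde r(\tilde x_0,y)<\tilde r(\tilde x_0,y')\quad\Longrightarrow\quad\tilde r(x',y)\le\tilde r(x',y').\tag{10}$$

By continuity, this holds for all $y,y'\in\tilde V$.

By F3, at some $y\in\tilde V$ the unit gradients $n_0$ of $\tilde r(\tilde x_0,\cdot)$ and $n'$ of $\tilde r(x',\cdot)$ differ. Moving $y$ in the direction $n_0-n'$ increases the first distance and decreases the second, contradicting Eq. 10. So $\tilde x_n\to\tilde x_0$, and Eq. 9 gives $\tilde a_n\to\tilde a_0$. This proves Eq. 8.

Next, F2 provides $d+1$ points $(w_j,\tilde w_j)\in R_2$, each regular with $(z_0,\tilde z_0)$, such that $\Theta(z)=(P(z,w_j))_j$ is a local diffeomorphism at $z_0$. Put $\tilde\Theta(\tilde z)=(\tilde P(\tilde z,\tilde w_j))_j$. On $R_1$ near $(z_0,\tilde z_0)$, we have $z=\tilde H(\tilde z)$ for the smooth map $\tilde H=\Theta^{-1}\circ\tilde\Theta$. Exchanging the models gives a smooth map $H$ with $\tilde z=H(z)$ there.

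The projection of $R_1$ is dense in $\Omega_1$. By Eq. 8, a dense set of points $z$ near $z_0$ therefore satisfies $(z,H(z))\in R_1$ and $\tilde H(H(z))=z$. Both properties extend to a neighborhood by continuity. Symmetrically, $H\circ\tilde H$ is the identity near $\tilde z_0$. ∎

In the next two Lemmas, $\xi$ and $\eta$ are smooth vector fields on balls $U'$ and $V'$, and all pairs in $U'\times V'$ are regular. The rate at which the fields change distances is

$$\omega(x,y)=(\xi+\eta)r=\eta(y)\cdot e-\xi(x)\cdot e.$$

**Lemma 2.** *If $\omega$ is additive, then $\omega=0$, and $\xi,\eta$ are restrictions of one Killing field.*

*Proof.* Write $\omega=f_1(x)+f_2(y)$. Moving $x$ along the geodesic toward $y$ gives

$$-(\nabla_e\xi)\cdot e=df_1(e).$$

For fixed $x$, this holds on an open set of unit vectors $e$, and by analyticity on the whole unit sphere. The left side is even in $e$ and the right side is odd, so both vanish. Thus $\xi$ is the restriction of a Killing field $K$, and $f_1$ is constant. Similarly, $f_2$ is constant.

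Subtracting $(K,K)$ from $(\xi,\eta)$ leaves $\omega$ unchanged. Hence $(\eta-K)(y)\cdot e$ is constant on an open set of unit vectors. This forces $\eta=K$ and $\omega=0$. ∎

**Lemma 3.** *Suppose that $\phi$ is exceptional on no subinterval of $r(U'\times V')$. If $(\xi+\eta)\Phi=p\,\omega$ is additive, then $\xi,\eta$ are restrictions of one Killing field.*

*Proof.* By Lemma 2, it suffices to show that $\omega=0$. Suppose not, and shrink the balls so that $\omega$ has no zeros. If $p$ were constant there, $\omega$ would be additive, contradicting Lemma 2. So we may shrink further until $A=p'$ has no zeros.

*Invariance of the mixed Hessian.* Let $F_\varepsilon,G_\varepsilon$ be the local flows of $\xi,\eta$. Integrating the hypothesis shows that $\Phi(F_\varepsilon x,G_\varepsilon y)-\Phi(x,y)$ is additive. Therefore

$$DF_\varepsilon^{\mathsf T}\;(\partial_x\partial_y\Phi)(F_\varepsilon x,G_\varepsilon y)\;DG_\varepsilon=(\partial_x\partial_y\Phi)(x,y).$$

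Choose orthonormal frames, smooth in $\varepsilon$, that begin with $e$ and are parallel along the connecting geodesics. By Eq. 4, the middle factor is then $-\mathrm{diag}(A,B,\dots,B)$. For a frame vector $v$, the corresponding diagonal entry of $DF_\varepsilon$ has derivative $(\nabla_v\xi)\cdot v$ at $\varepsilon=0$, because the motion of the frame contributes only a skew matrix. Differentiating the diagonal entries of the identity gives

$$\begin{aligned}(A'/A)\,\omega+(\nabla_e\xi)\cdot e+(\nabla_e\eta)\cdot e&=0,\\ (B'/B)\,\omega+(\nabla_v\xi)\cdot v+(\nabla_v\eta)\cdot v&=0\qquad(v\perp e,\ |v|=1).\end{aligned}\tag{11}$$

*Restriction to a geodesic.* Let $x$ and $y$ move along one fixed geodesic, with arc-length parameters $s<u$, and let $v$ be parallel along it. Then $r=u-s$, and $\omega$ is additive in $(s,u)$. By the hypothesis and Eq. 11, so is $f(u-s)\,\omega$ for each $f\in\{p,\,A'/A,\,B'/B\}$. Applying $\partial_s\partial_u$ yields

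$$f''\,\omega=f'\,(\omega_s-\omega_u).$$

At fixed $s$, this is one first-order linear equation for $f'$, and $p'$ is a nonzero solution. So $A'/A$ and $B'/B$ are affine functions of $p$ on an interval of distances.

Write $A'/A=q_1+2q_2p$, which integrates to $p'=q_0+q_1p+q_2p^2$. Since $B'/B=p'/p-\mathrm{ct}$, there are constants $k_0,k_1$ with

$$\mathrm{ct}=q_0/p+k_0+k_1p,\qquad B'/B=(q_1-k_0)+(q_2-k_1)p.\tag{12}$$

*Taking the trace.* Shrink the balls so that their distances lie in this interval, and sum Eq. 11 over an orthonormal frame. For some constant $C$,

$$\big(q_1+(d-1)(q_1-k_0)\big)\,\omega+C\,p\,\omega+\operatorname{div}\xi(x)+\operatorname{div}\eta(y)=0.$$

All terms after the first are additive. By Lemma 2, $\omega$ is not additive, so its coefficient vanishes:

$$d\,q_1=(d-1)\,k_0.\tag{13}$$

*Solving for the profile.* Substituting Eq. 12 into $\mathrm{ct}'+\kappa+\mathrm{ct}^2=0$ gives

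$$(k_1-q_0p^{-2})(q_0+q_1p+q_2p^2)+\kappa+(q_0p^{-1}+k_0+k_1p)^2=0.$$

Since $p$ ranges over an interval, the coefficients of $p^{-1}$, $p$, $p^2$ and $1$ vanish:

$$q_0(2k_0-q_1)=0,\qquad k_1(2k_0+q_1)=0,\qquad k_1(k_1+q_2)=0,\qquad 3q_0k_1-q_0q_2+k_0^2+\kappa=0.$$

As $\mathrm{ct}$ is not constant, $q_0$ and $k_1$ are not both zero. Hence $q_1=\pm2k_0$, and Eq. 13 forces $k_0=0$.

If $k_1=0$, Eq. 12 gives $p=q_0\,\mathrm{sn}/\mathrm{cs}$. If $k_1\neq0$, then $q_2=-k_1$ and $4q_0k_1=-\kappa$. Eq. 12 becomes $k_1p^2-\mathrm{ct}\,p+q_0=0$, so

$$2k_1p=\mathrm{ct}\pm\sqrt{\mathrm{ct}^2+\kappa}=(\mathrm{cs}\pm1)/\mathrm{sn},$$

with a constant sign by continuity. In either case, $p$ has one of the forms in Eq. 7 on an interval. This contradicts the hypothesis. ∎

## C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The profile $\tilde\phi$ is exceptional. Otherwise, Theorem 1 with the models exchanged would show that $\phi$ is not exceptional.

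**Matching the Types.** The *rank* of a kernel on $U'\times V'$ is the dimension of the span of its sections. By Eq. 6, the kernels $e^{s\Phi}$ and $e^{s\tilde\Phi}$ have the same rank on corresponding open sets, for every $s\ne0$.

For the affine type this rank is infinite, since distinct exponentials $y\mapsto e^{2s\beta x\cdot y}$ are linearly independent. For the other types, Eq. 3 shows that it is the rank of $\langle X,Y\rangle^{s\nu}$. This is finite if $s\nu$ is a positive integer.

For other values of $s\nu$ it is infinite. To see this, choose any number of distinct nearby points $x_j$. Up to constant factors and a common positive factor, the functions $\langle X_j,Y\rangle$ are pairwise non-proportional affine functions in a projective chart, or the functions $|x_j-y^\circ|^2$ in a stereographic chart. On a generic line, these polynomials have simple complex roots, and no two share a root. Each of their powers then has a singularity that the others lack. Analytic continuation shows that the powers are linearly independent.

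The rank is thus finite exactly for $s\in\{1/\nu,2/\nu,\dots\}$, and this set determines $\nu$. At $s=1/\nu$, the rank is $d+1$ for the projective type and $d+2$ for the conformal type. So the types agree, and $\tilde\nu=\nu$.

**Determining the Transformations.** For the projective and conformal types, equality of the scores gives

$$\langle\tilde X,\tilde Y\rangle=\theta_1\theta_2\langle X,Y\rangle\quad\text{almost surely},$$

where $\theta_1>0$ depends only on the row node and $\theta_2>0$ only on the column node. By A1, each of $X,Y,\tilde X,\tilde Y$ spans the ambient space on any set of full measure.

By Fubini's theorem, we can fix column nodes whose vectors $\tilde Y$ form a basis and for which the identity holds for almost every row. This gives $\tilde X=\theta_1LX$ for a fixed matrix $L$. It is invertible because the $\tilde X$ span. Substituting back gives $L^\dagger\tilde Y=\theta_2Y$, which proves the projective case.

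In the conformal case, $X$ and $\tilde X$ are null vectors. So the quadratic form $\langle LX,LX\rangle$ vanishes on an open piece of the null cone. This cone is an irreducible quadric, so the form is a multiple of $\langle X,X\rangle$, and comparing signatures shows that the multiple is positive. Thus $L$ and $(L^\dagger)^{-1}$ are multiples of the same Lorentz transformation. Its action on null rays is the required Möbius transformation.

In the affine case, $\tilde\beta\,\tilde x\cdot\tilde y-\beta\,x\cdot y$ is almost surely a row term plus a column term. Taking differences with a suitable fixed row and column gives

$$\tilde\beta\,(\tilde x-\tilde x_0)\cdot(\tilde y-\tilde y_0)=\beta\,(x-x_0)\cdot(y-y_0).$$

The same basis argument gives the stated form.

**The Converse.** Each listed transformation changes $\Phi$ by a smooth additive function, by Eq. 3 or by expanding the square. Subtracting its two parts from the node effects preserves every score and preserves A1–A3. If $U$ and $V$ are bounded, every $L$ or $T$ close enough to the identity keeps the positions in $M$. Some of these are not similarities, so Eq. 2 fails. ∎

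*Proof of Corollary 1.* For a gravity profile, regard $M$ as a subset of $\mathbb S^d$. Apply to all nodes a Möbius transformation that is not a similarity on $U$, and use the spherical gravity profile with the same $\beta$. The change in $\Phi$ is symmetric and additive. We thus obtain an equivalent undirected model that violates Eq. 2.

Non-exceptional profiles are covered by Theorem 1. All the remaining profiles satisfy $r\,p(r)\to0$ as $r\to0$.

Since $R_1=R_2$, the first step of Supplementary Material B shows that Eq. 6 holds for all $x\ne y$ in some small ball, with $F=G$ and $\alpha_1=\alpha_2=\alpha$. For $\xi=\eta=F^*\tilde K$, we obtain

$$p\,\omega=(\xi\alpha)(x)+(\xi\alpha)(y).$$

Smoothness of $\xi$ gives $\omega=O(r)$. Letting $y\to x$ shows that $\xi\alpha=0$, and hence $\omega=0$. Lemma 2 now replaces Lemma 3 on two disjoint smaller balls, and the rest of the proof of Theorem 1 is unchanged. ∎

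## D. Proof of Theorem 3

**A Global Diffeomorphism.** Add Gaussian variables to the effects as in Supplementary Material B. The support $R$ of the coupling is then closed in $(M\times\mathbb R)\times(\tilde M\times\mathbb R)$, and invariant under equal shifts of $a$ and $\tilde a$.

Lemma 1 remains valid. Regular pairs form an open set, cut loci have measure zero, and F2 holds on any Riemannian manifold. In the proof of Eq. 8, compactness directly supplies a limit point $x'\neq\tilde x_0$ satisfying Eq. 10, and the choice $y=\tilde x_0$, $y'=x'$ gives the contradiction.

Every $z$ has a partner in $R$. Indeed, take $(z_n,\tilde z_n)\in R$ with $z_n\to z$, and pass to a subsequence along which $\tilde x_n$ converges. Equality of the scores against one node that is regular with both limits shows that $\tilde a_n$ converges as well. The partner is unique by Eq. 8.

The same holds with the models exchanged. Thus $R$ is the graph of a diffeomorphism, which by shift invariance has the form $(x,a)\mapsto(F(x),a+\alpha(x))$. Identify $\tilde M$ with $M$ through $F$. We now have two metrics $g,\tilde g$ on $M$ and a smooth function $\alpha$ such that

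$$\phi(r(x,y))-\tilde\phi(\tilde r(x,y))=\alpha(x)+\alpha(y)\tag{14}$$

for all pairs that are regular in both metrics.

If $\tilde g=\rho^2g$ for a constant $\rho$, then Eq. 14 makes $\alpha$ constant on every small sphere. Any two nearby points lie on such a sphere, so $\alpha$ is constant and Eq. 2 follows. It remains to determine when $\tilde g$ is a constant multiple of $g$.

**Bounded Profiles.** Suppose that $\tilde\phi(0+)<\infty$. Letting $y\to x$ in Eq. 14 shows that $\phi(0+)$ is finite and $\alpha$ is constant. Then $\tilde r=f(r)$ near the diagonal, for a single function $f$. Every $g$-unit vector has $\tilde g$-length $\lim_{r\to0}f(r)/r$, so $\tilde g$ is a constant multiple of $g$.

**Unbounded Profiles.** Suppose now that $\tilde\phi(0+)=\infty$. We first show that the metrics are conformal.

If they are not proportional at $x$, there are $0<\mu_1<\mu_2$ such that, for all small $r$, the values of $\tilde r(x,\cdot)$ on the $g$-sphere of radius $r$ cover $[\mu_1r,\mu_2r]$. Here we use that this sphere is connected. Eq. 14 gives $\tilde\phi(\mu_1r)-\tilde\phi(\mu_2r)=O(r)$. Summing over a geometric sequence of radii with ratio $\mu_1/\mu_2$ gives $\tilde\phi(0+)<\infty$, a contradiction.

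So $\tilde g=e^{2u}g$ for a smooth function $u$. Assume that $u$ is not constant. For a $g$-unit vector $v$ at $x$, put

$$x_\pm=\exp_x(\pm rv/2),\qquad N(x,v,r)=\log\frac{\tilde r(x_+,x_-)}{|r|}.$$

Since $\tilde r^2$ is smooth near the diagonal, $N$ is smooth and even in $r$ near zero.

Write $u_v=du(v)$ and $u_{vv}=\mathrm{Hess}\,u(v,v)$. The $g$-geodesic from $x_-$ to $x_+$ has $\tilde g$-length

$$\ell=re^{u}\Big(1+\tfrac{r^2}{24}(u_{vv}+u_v^2)+O(r^4)\Big).$$

Its $\tilde g$-geodesic curvature $h$ at $x$ satisfies $h^2=e^{-2u}(|\nabla u|^2-u_v^2)$. The distance between the endpoints of such an arc is $\ell\,(1-h^2\ell^2/24+o(\ell^2))$. Hence

$$N-\frac{u(x_+)+u(x_-)}2=\frac{r^2}{24}\big(2u_v^2-2u_{vv}-|\nabla u|^2\big)+O(r^4).\tag{15}$$

The trace-free part of this quadratic form is a multiple of the Schwarzian tensor of Osgood & Stowe (1992).

**Expanding the Profiles.** For $r>0$, Eq. 14 reads

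$$\phi(r)-\tilde\phi(re^N)=\alpha(x_+)+\alpha(x_-).\tag{16}$$

At fixed $r$, differentiate along a curve of pairs $(x,v)$ on which $\dot u\neq0$, where the dot denotes this derivative. With $\tilde r=re^N$, we obtain

$$\tilde r\,\tilde\phi'(\tilde r)=-\frac{\dot\alpha(x_+)+\dot\alpha(x_-)}{\dot N}.$$

Since $\dot N=\dot u\ne0$ at $r=0$, the right side is smooth and even in $r$. The map $r\mapsto re^N$ is an odd local diffeomorphism, so the right side is also smooth and even in $\tilde r$. Integrating, and then using Eq. 16, gives

$$\tilde\phi(\tilde r)=-\beta(\log\tilde r+\tilde k\tilde r^2)+\text{const}+O(\tilde r^4),\qquad\phi(r)=-\beta(\log r+kr^2)+\text{const}+O(r^4).$$

Here $\beta>0$ because $\tilde\phi(0+)=\infty$.

Insert these expansions into Eq. 16, now for arbitrary $(x,v)$. The terms of order zero give $2\alpha=\beta u+\text{const}$. By Eq. 15, the terms of order $r^2$ give

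$$2u_v^2-2u_{vv}-|\nabla u|^2=24\,(k-\tilde ke^{2u}).$$

**Identifying the Manifold.** In terms of $\psi=e^{-u}$, the last equation is

$$2\psi\,\mathrm{Hess}\,\psi(v,v)-|\nabla\psi|^2=24\,(k\psi^2-\tilde k)\qquad\text{for all unit }v.$$

Thus $\mathrm{Hess}\,\psi=fg$ for a smooth function $f$. Differentiating the equation, and using $d|\nabla\psi|^2=2f\,d\psi$, gives $df=24k\,d\psi$. So $f=24k\psi+\text{const}$.

We have $f\le0$ at a maximum of $\psi$, and $f\ge0$ at a minimum. Since $\psi$ is not constant, $k\ge0$ would force $k=0$ and $f=0$. Then $\psi$ would be harmonic on a closed manifold, and hence constant. So $k<0$.

After adding a constant, $\psi$ is therefore a nonconstant solution of $\mathrm{Hess}\,\psi=-\kappa\psi g$ with $\kappa=-24k>0$. By the theorem of Obata (1962), a complete connected manifold of dimension at least two that admits such a solution is a round sphere.

Since $\phi(0+)=\infty$ and $g=e^{-2u}\tilde g$, the same argument applies to $\tilde M$. Both manifolds are thus round spheres, and $F$ is not a similarity. Corollary 1, applied in both directions, shows that both profiles are gravity profiles. ∎
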